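# Sliced Bellman Contraction from a Single Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Multivariate distributional reinforcement learning can compare return laws through their one-dimensional projections. Debes and Tuytelaars (2026a) proved that three conditions on a univariate divergence give two Bellman contraction theorems: one for uniform slicing with a scalar discount, and one for max-slicing with matrix discounts. We derive both, in their full generality, from one inequality. The error along a vector $v$ after an update is at most the expected error along $\Gamma^\top v$ at the successor, where $\Gamma$ is the discount matrix. Integrating over directions gives the first theorem, and taking a supremum gives the second. The proof uses only the definitions of the multivariate divergences and invokes no other contraction theorem. For random discounts it also improves the max-sliced contraction factor, to a value that is attained for Wasserstein distances.

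## 1. Introduction

Distributional reinforcement learning (DRL) describes a policy by the law of its return, and contraction of the distributional Bellman operator is the basic guarantee for computing that law (Bellemare et al., 2017; 2023). When rewards are vectors, slicing is a convenient way to measure error: project onto a line, compare the projections, and then average or maximize over lines.

Debes and Tuytelaars (2026a) established contraction for both kinds of slicing (their Theorems 2 and 3). Their proof aggregates over directions first. This creates two multivariate divergences, and each must be shown to behave well under translations, linear maps and mixtures. These six facts are then fed into an abstract multivariate contraction theorem.

We aggregate last. Each slice of a Bellman update is a mixture of shifted slices of the input, so the univariate hypotheses apply to it as they stand. Allowing projection vectors of any length lets us move the discount matrix onto the projection vector. The two theorems then share all but their final step.

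**Contributions.** We give a self-contained proof of **both sliced contraction theorems** that removes the six lifting steps and the abstract theorem. The entire argument is Appendix A. With no additional step, it gives a **sharper max-sliced factor**, which can be below one even when every discount matrix has norm one.

## 2. Background and Related Works

Fix a policy $\pi$ and write $x=(s,a)$ for a state–action pair. One transition from $x$ produces a successor pair $Y$, a reward $R\in\mathbb R^d$ and a discount matrix $\Gamma\in\mathbb R^{d\times d}$. Their joint law is arbitrary and may depend on $x$. We denote expectation under it by $\mathbb E_x$.

A return distribution function is a measurable map $\eta:\mathcal S\times\mathcal A\to\mathcal P(\mathbb R^d)$. Its Bellman update is

$$
(\mathcal T^\pi\eta)(x)=\mathrm{Law}(R+\Gamma Z),\qquad Z\mid(Y,R,\Gamma)\sim\eta(Y). \tag{1}
$$

**Special cases.**

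1. **Shared scalar discount:** $\Gamma=\gamma I_d$, as in Theorem 2 of Debes and Tuytelaars (2026a).
2. **State–action dependent matrix:** $\Gamma=\Gamma(s,a)$, as in their Theorem 3.
3. **Random matrix:** the general form (1), as in the appendix version of their Theorem 3.

### 2.1 Related works

**Scalar returns.** Theorem 4.25 of Bellemare et al. (2023) derives contraction from the behavior of a metric under shifts, scalings and mixtures. This reasoning goes back to the contraction method for random recursions (see Rachev and Rüschendorf, 1995). Our treatment of shifts and mixtures is that standard argument.

**Vector returns.** For a scalar discount, contraction is known in Wasserstein distance (Zhang et al., 2021) and in maximum mean discrepancy (MMD) with suitable kernels (Wiltzer et al., 2024; Debes and Tuytelaars, 2026c). In that setting it is also known that a projected return is the return of the projected reward (see Wiltzer et al., 2024, Section 2).

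**Slicing.** Uniform slicing comes from Rabin et al. (2011) and was developed for general divergences by Nadjahi et al. (2020). Max-slicing is due to Deshpande et al. (2019), and Debes and Tuytelaars (2026b) used max-sliced MMD to obtain contraction for value gradients. The closest work is Debes and Tuytelaars (2026a), whose hypotheses and theorems we adopt. Their lifting lemmas already use the identity $\langle\theta,\Gamma z\rangle=\langle\Gamma^\top\theta,z\rangle$, and they record a direction-wise scaling bound for one fixed matrix.

**Random affine recursions.** Following a linear functional of a recursion $Z\mapsto R+\Gamma Z$ as it moves under the transposed matrices is a classical device (Kesten, 1973).

*Synthesis.* These ingredients are known. Our contribution is to apply them to the whole Bellman update along a single vector, before any aggregation.

## 3. Sliced Divergences and Slice Errors

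### 3.1 Sliced and max-sliced divergences

Let $\Delta:\mathcal P(\mathbb R)\times\mathcal P(\mathbb R)\to[0,\infty]$ be a base divergence. We take it to be measurable, as the integrals below presuppose. No metric axiom is needed. Fix $p\in[1,\infty)$ and let $\sigma$ be the uniform law on $\mathbb S^{d-1}$.

For **any** $v\in\mathbb R^d$, including $v=0$, let $\eta^v(x)$ be the law of $\langle v,Z\rangle$ when $Z\sim\eta(x)$. The sup-sliced and sup-max-sliced divergences are

$$
\begin{aligned}
\overline{\mathbf S\Delta_p}(\eta_1,\eta_2)&=\sup_x\Big(\int\Delta^p\big(\eta_1^\theta(x),\eta_2^\theta(x)\big)\,d\sigma(\theta)\Big)^{1/p},\\
\overline{\mathbf{MS}\Delta}(\eta_1,\eta_2)&=\sup_x\ \sup_{\|\theta\|=1}\Delta\big(\eta_1^\theta(x),\eta_2^\theta(x)\big).
\end{aligned}
$$

### 3.2 Slice errors

Given $\eta_1,\eta_2$, define the *slice errors* before and after one update by

$$
\varepsilon(x,v)=\Delta^p\big(\eta_1^v(x),\eta_2^v(x)\big),\qquad
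\varepsilon^+(x,v)=\Delta^p\big((\mathcal T^\pi\eta_1)^v(x),(\mathcal T^\pi\eta_2)^v(x)\big).
$$

The function $\varepsilon$ is jointly measurable, because $\eta^v(x)(B)=\int\mathbf 1_B(\langle v,z\rangle)\,\eta(x)(dz)$ is measurable in $(x,v)$ for every Borel set $B$.

## 4. Theoretical results

**Standing notation.** Let $T_t(z)=z+t$ and $S_r(z)=rz$ on $\mathbb R$, and set $0\cdot\infty=0$. The expectation of a random law means its mixture. The hypotheses of Debes and Tuytelaars (2026a) are the following.

- **(T)** For all laws $\mu,\nu$ and all $t\in\mathbb R$, $\ \Delta((T_t)_\#\mu,(T_t)_\#\nu)\le\Delta(\mu,\nu)$.
- **(S)** For all laws $\mu,\nu$ and all $r\in[0,1]$, $\ \Delta((S_r)_\#\mu,(S_r)_\#\nu)\le c(r)\,\Delta(\mu,\nu)$. Here $c:[0,1]\to[0,1]$ is nondecreasing, with $c(r)<1$ for $r<1$.
- **(M$_p$)** For every random pair of laws $(\mu,\nu)$, $\ \Delta^p(\mathbb E\mu,\mathbb E\nu)\le\mathbb E\,\Delta^p(\mu,\nu)$.

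We address three questions:

1. **One-step error:** How does an update change the error along a given vector?
2. **Contraction property:** What follows for the two sliced divergences?
3. **Tightness:** Can the resulting max-sliced factor be lowered?

### 4.1 One-step error

The slice error obeys an ordinary, real-valued Bellman inequality in which the projection vector is part of the state. The proof is in Appendix A.1.

**Lemma 1 (Slice inequality).** *If $\Delta$ satisfies* (T) *and* (M$_p$), *then for all $x$ and all $v\in\mathbb R^d$,*

$$
\boxed{\ \varepsilon^+(x,v)\ \le\ \mathbb E_x\,\varepsilon\big(Y,\Gamma^\top v\big).\ } \tag{2}
$$

### 4.2 Contraction property

**Uniform slicing.** A scalar discount shortens $v$ without turning it, so we can integrate (2) over directions. This gives Theorem 2 of Debes and Tuytelaars (2026a). The proof is in Appendix A.2.

**Theorem 1 (Uniform slicing).** *Let $\Gamma=\gamma I_d$ with $\gamma\in[0,1]$. Suppose $\Delta$ satisfies* (T), (M$_p$), *and the inequality in* (S) *at the single value $r=\gamma$. Then for all $\eta_1,\eta_2$,*

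$$
\overline{\mathbf S\Delta_p}(\mathcal T^\pi\eta_1,\mathcal T^\pi\eta_2)\ \le\ c(\gamma)\,\overline{\mathbf S\Delta_p}(\eta_1,\eta_2).
$$

**Max-slicing.** A matrix discount may also turn $v$, but a bound that is uniform over directions is unaffected by this. The proof is in Appendix A.3.

**Theorem 2 (Max-slicing).** *Suppose $\Delta$ satisfies* (T), (S) *and* (M$_p$), *and that $\|\Gamma\|_{\mathrm{op}}\le\bar L\le1$ almost surely from every $x$. Define*

$$
\kappa=\sup_x\ \sup_{\|\theta\|=1}\Big(\mathbb E_x\,c\big(\|\Gamma^\top\theta\|\big)^p\Big)^{1/p}.
$$

*Then $\kappa\le c(\bar L)$, and for all $\eta_1,\eta_2$,*

$$
\overline{\mathbf{MS}\Delta}(\mathcal T^\pi\eta_1,\mathcal T^\pi\eta_2)\ \le\ \kappa\,\overline{\mathbf{MS}\Delta}(\eta_1,\eta_2).
$$

*In particular, $\mathcal T^\pi$ is a $c(\bar L)$-contraction when $\bar L<1$.*

Replacing $\kappa$ by $c(\bar L)$ gives Theorem 3 of Debes and Tuytelaars (2026a), including its random-matrix version. The restriction $\bar L\le1$ also appears in their full statement, since (S) concerns only scalings in $[0,1]$.

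### 4.3 Instantiations and tightness

The Wasserstein distance $\mathbf W_p$ satisfies the three hypotheses with $c(r)=r$, as one sees by shifting, scaling or mixing quantile couplings. The Cramér metric $\|F_\mu-F_\nu\|_{L^2(\mathbb R)}$ satisfies them with $p=2$ and $c(r)=\sqrt r$, by a change of variables and Jensen's inequality. For $\mathbf W_p$, the factor $\kappa$ is the best one that depends only on the law of the discount. The proof is in Appendix B.1.

**Proposition 1 (Tightness).** *Let $\Delta=\mathbf W_p$ and $c(r)=r$. For every law $\rho$ on matrices of operator norm at most one, there are an update of the form* (1), *with $\Gamma\sim\rho$ from every $x$, and functions $\eta_1,\eta_2$ such that*

$$
\overline{\mathbf{MS}\Delta}(\eta_1,\eta_2)=1,\qquad
\overline{\mathbf{MS}\Delta}(\mathcal T^\pi\eta_1,\mathcal T^\pi\eta_2)=\kappa.
$$

## 5. Discussion and open question

The table compares the intermediate results needed to prove the two theorems.

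| Step | Debes and Tuytelaars (2026a) | This paper |
|---|---|---|
| Abstract contraction on $\mathcal P(\mathbb R^d)$ | One theorem and one corollary | Not needed |
| Translations | Lifted to each sliced divergence | (T) applied once, in Lemma 1 |
| Mixtures | Two lifting lemmas | (M$_p$) applied once, in Lemma 1 |
| Discounting | Two lifting lemmas, for two multivariate scale conditions | (S) applied as stated |

The lifting argument also integrates a supremum over uncountably many directions, which requires that supremum to be measurable. Here no such supremum is integrated.

The change of order also affects what can be proved. Let $d\ge2$, let $\Delta=\mathbf W_2$, and let $\Gamma$ be the orthogonal projection onto a uniformly random coordinate axis. Each realization of $\Gamma$ fixes all laws on its axis. An argument that bounds each realization in the max-sliced divergence and then averages therefore gives the factor $1$. In contrast, $\mathbb E\|\Gamma^\top\theta\|^2=1/d$ for every unit $\theta$, so Theorem 2 gives $\kappa=d^{-1/2}$.

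Debes and Tuytelaars (2026a) ask for a tractable divergence that has unbiased sample gradients and contracts under an operator-norm condition alone. We do not settle that question.

## 6. Conclusion

Both sliced contraction theorems follow from inequality (2): the uniform one by integration and the max-sliced one by a supremum. Postponing aggregation to the last step removes the multivariate intermediate results and sharpens the factor for random discounts.

## Appendix overview

**Contraction property** (Appendix A) contains the complete proof of both theorems. **Tightness** (Appendix B) gives two examples, which that proof does not use.

## A. Contraction property

### A.1 One-step error

*Proof of Lemma 1.* Since $\langle v,R+\Gamma Z\rangle=\langle v,R\rangle+\langle\Gamma^\top v,Z\rangle$, conditioning on $(Y,R,\Gamma)$ in (1) gives

$$
(\mathcal T^\pi\eta_i)^v(x)=\mathbb E_x\Big[(T_{\langle v,R\rangle})_\#\,\eta_i^{\Gamma^\top v}(Y)\Big],\qquad i=1,2.
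$$

The mixing law and the shift are the same for both values of $i$. Applying (M$_p$) and then (T),

$$
\varepsilon^+(x,v)
\le\mathbb E_x\,\Delta^p\Big((T_{\langle v,R\rangle})_\#\eta_1^{\Gamma^\top v}(Y),\ (T_{\langle v,R\rangle})_\#\eta_2^{\Gamma^\top v}(Y)\Big)
\le\mathbb E_x\,\varepsilon(Y,\Gamma^\top v).\qquad\square
$$

Because $\eta^{rv}(y)=(S_r)_\#\eta^v(y)$, hypothesis (S) at $r$ says, in the same notation, that

$$
\varepsilon(y,rv)\le c(r)^p\,\varepsilon(y,v). \tag{3}
$$

### A.2 Uniform slicing

*Proof of Theorem 1.* Here $\Gamma^\top\theta=\gamma\theta$. By (2), (3) and Tonelli's theorem,

$$
\int\varepsilon^+(x,\theta)\,d\sigma(\theta)
\le c(\gamma)^p\,\mathbb E_x\!\int\varepsilon(Y,\theta)\,d\sigma(\theta)
\le c(\gamma)^p\,\overline{\mathbf S\Delta_p}(\eta_1,\eta_2)^p.
$$

Take the supremum over $x$ and the $p$-th root. $\square$

### A.3 Max slicing

*Proof of Theorem 2.* Let $\|\theta\|=1$. The vector $\Gamma^\top\theta$ is a unit vector multiplied by $\|\Gamma^\top\theta\|\in[0,\bar L]$. By (2) and (3),

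$$
\varepsilon^+(x,\theta)\le\mathbb E_x\big[c(\|\Gamma^\top\theta\|)^p\big]\ \overline{\mathbf{MS}\Delta}(\eta_1,\eta_2)^p.
$$

Take the supremum over $(x,\theta)$ and the $p$-th root. Finally, $\kappa\le c(\bar L)$ because $c$ is nondecreasing. $\square$

## B. Tightness

### B.1 The max-sliced factor

*Proof of Proposition 1.*

**Construction.** Let the states be the matrices $G$ with $\|G\|_{\mathrm{op}}\le1$, with a single action. From every state, draw $\Gamma\sim\rho$ and set $Y=\Gamma$ and $R=0$. By continuity and compactness, some unit vector $\theta$ satisfies $\mathbb E\|\Gamma^\top\theta\|^p=\kappa^p$. Let $u(G)=G^\top\theta/\|G^\top\theta\|$, with $u(G)=\theta$ if $G^\top\theta=0$. Set $\eta_1(G)=\delta_0$ and $\eta_2(G)=\delta_{u(G)}$.

**Evaluation.** Each $u(G)$ is a unit vector, so $\overline{\mathbf{MS}\Delta}(\eta_1,\eta_2)=1$. After the update, the two slices along $\theta$ are $\delta_0$ and the law of $\langle\theta,\Gamma u(\Gamma)\rangle=\|\Gamma^\top\theta\|$. Their $\mathbf W_p$ distance is $(\mathbb E\|\Gamma^\top\theta\|^p)^{1/p}=\kappa$. Theorem 2 gives the matching upper bound. $\square$

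### B.2 The exponent in uniform slicing

Theorem 1 uses the same exponent for slicing and for mixture convexity, as does the full statement in Debes and Tuytelaars (2026a). A smaller convexity exponent $q\le p$ is also covered, since (M$_q$) implies (M$_p$) by Jensen's inequality.

A larger one does not suffice. Take $\Delta=\mathbf W_2$, slicing exponent $1$, $d=2$ and $R=0$, and let $Y$ be uniform on two states $\{1,2\}$. Set $\eta_1(j)=\delta_0$ and $\eta_2(j)=\delta_{e_j}$, where $e_1,e_2$ is the standard basis. The sliced divergence before the update is $\int|\theta_1|\,d\sigma=2/\pi$. After the update, every slice is at distance $\gamma\sqrt{(\theta_1^2+\theta_2^2)/2}=\gamma/\sqrt2$, which exceeds $\gamma\cdot2/\pi$ for every $\gamma>0$.
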